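# Social Learning with Self-Interested Local Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—In social learning with non-Bayesian updates, each agent raises its likelihood to a power before pooling beliefs with its neighbors. A designer attains the centralized error exponent by making these powers inversely proportional to the Perron eigenvector entries, with an arbitrary proportionality constant. We ask which powers the agents would choose for themselves, if each minimized the log-loss of its own belief at a distant time. For two hypotheses and symmetric likelihoods, we show that the Nash equilibria converge to the designer's rule and select its constant $c$ through the equation $\frac{\pi}{2c}\cot\frac{\pi}{2c}=-\delta$, where $\delta$ is an explicit index of the network. The beliefs are underconfident for $\delta>0$, approaching the square root of the Bayesian posterior as $\delta$ grows, and overconfident for $-1<\delta<0$. For $\delta<-1$ there is no equilibrium. For general likelihoods, the equilibria retain the centralized error exponent when all agents have the same Chernoff parameter. Otherwise, for almost every positive combination matrix, self-interest increases the log-loss by an exponential factor.**

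***Index Terms*—Social learning, non-Bayesian update, Nash equilibrium, large deviations, underconfidence.**

## I. Introduction and Related Work

A network of $N\ge2$ agents wishes to learn a hypothesis $\theta\in\{0,1\}$. At time $i$, agent $k$ observes a sample $\boldsymbol\xi_{k,i}$ with likelihood $L_k(\xi|\theta)$ (bold letters denote random quantities). In non-Bayesian social learning [1]–[4], the agents alternate between updating their beliefs locally and pooling them with those of their neighbors. We consider the recursion

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}(\theta)L_k^{\gamma_k}(\boldsymbol\xi_{k,i}|\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\boldsymbol\psi_{\ell,i}^{a_{\ell k}}(\theta),\tag{1}$$

where $A=[a_{\ell k}]$ is a left stochastic matrix with Perron eigenvector $v$. The local update is Bayesian when $\gamma_k=1$.

Bordignon, Kayaalp, Matta, and Sayed [5] call (1) the NB² strategy. They show that, for independent agents, the choice

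$$\gamma_k=c/v_k\tag{2}$$

attains the error exponent of the centralized posterior, whatever the constant $c>0$; see also Huang and Wang [6]. In these works the parameters are assigned by a designer, and a behavioral explanation for them is listed in [5] as a possible extension.

We remove the designer and ask: *do self-interested agents arrive at (2), and if so, with which constant?* Fix a horizon $i$. Each agent selects $\gamma_k\ge0$ in advance, in order to minimize its own *risk*

$$R_k=-\frac12\sum_{\theta\in\{0,1\}}\mathbb E_\theta\log\boldsymbol\mu_{k,i}(\theta).\tag{3}$$

An *equilibrium* is a vector of parameters at which no agent can lower its risk by a unilateral change. The logarithmic score is strictly proper [7], so an isolated agent would choose the Bayesian update. Any departure from it is therefore caused by the network. We obtain the following results as $i\to\infty$.

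First, we examine the direction of the equilibria. If all agents have the same Chernoff parameter, every equilibrium aligns with (2). If they do not, we give an explicit condition, satisfied by almost every positive matrix $A$, under which every equilibrium has a suboptimal risk exponent.

Second, for symmetric likelihoods, we find the threshold for the existence of equilibria, the constant that they select, and the exact price of anarchy. The constant always exceeds $1/2$, and is generally different from the Bayesian value $1$. For Gaussian data, agents scored on the beliefs that they transmit become underconfident over *every* strongly connected network.

The closest earlier work is by Como, Fagnani, and Proskurnikov [8], [9]. Their agents hold one measurement each, and choose self-weights in a DeGroot averaging process to minimize the variance of their limiting estimates. In the absence of stubborn agents all players have the same cost, and the equilibria form a segment of socially optimal points. In our problem data keep arriving, so the agents never have quite the same cost. We will see that this small disagreement can select one point of the ray (2), remove all equilibria, or destroy optimality at the exponential scale. Equilibrium weights for tracking a changing Gaussian state are studied in [10], while [11] compares exogenously given updating biases.

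The sub-exponential factors that distinguish the agents were bounded in [6] and evaluated for Gaussian data in [12]. The best factors attainable by any decentralized rule were found in [13]. These works concern the error probability of prescribed rules. Our analysis requires the derivatives of the risks, to constant order, over an unbounded set of parameters. We obtain them with the classical tools of exponential tilting [14] and saddlepoint integration [15].

## II. Assumptions

**Assumption 1 (Strongly Connected Network).** *The matrix $A$ is irreducible and has at least one positive diagonal entry.* □

The Perron eigenvector is then positive, and we normalize it to have unit sum. The quantities

$$h_{\ell k}(n)\triangleq[A^n]_{\ell k}/v_\ell\tag{4}$$

converge to $1$ geometrically fast as $n\to\infty$.

**Assumption 2 (Data and Priors).** *Given the hypothesis, the data are independent across agents and i.i.d. over time. The prior and the initial beliefs are uniform.* □

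Under hypothesis $\theta$, define

$$\boldsymbol z_\ell\triangleq\log\frac{L_\ell(\boldsymbol\xi_{\ell,1}|\theta)}{L_\ell(\boldsymbol\xi_{\ell,1}|1-\theta)},\qquad\Lambda_{\ell,\theta}(t)\triangleq\log\mathbb E_\theta\, e^{-t\boldsymbol z_\ell}.\tag{5}$$

**Assumption 3 (Regular Likelihoods).** *The two likelihoods of each agent have the same support, $\Lambda_{\ell,\theta}$ is finite on $\mathbb R$, and the law of $\boldsymbol z_\ell$ has a nonzero absolutely continuous component.* □

Each $\Lambda_{\ell,\theta}$ is strictly convex and vanishes at $0$ and $1$, and $\Lambda_{\ell,1}(t)=\Lambda_{\ell,0}(1-t)$. Its minimizer $t_{\ell,\theta}\in(0,1)$ is the *Chernoff parameter* of agent $\ell$. Let $t^\star_\theta$ minimize $\sum_\ell\Lambda_{\ell,\theta}$, so that $t_0^\star+t_1^\star=1$. The centralized error exponent is the Chernoff information [14]:

$$\mathscr E^\star=-\sum_\ell\Lambda_{\ell,\theta}(t_\theta^\star)>0 .$$

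We call the model *balanced* if $t_{\ell,0}$ does not depend on $\ell$, as happens for identical agents. We call it *symmetric* if $\Lambda_{\ell,0}=\Lambda_{\ell,1}$ for all $\ell$. A symmetric model is balanced, with Chernoff parameter $1/2$. Gaussian and Laplace shift-in-mean models are symmetric and satisfy Assumption 3, with arbitrary nonzero signal strengths across the agents.

## III. Equilibrium Analysis

We describe strategies by $x_k\triangleq v_k\gamma_k$, so that (2) reads $x=c\mathbb 1$. The symbol $\|\cdot\|$ denotes the maximum norm. Dependence on $i$ is suppressed, and limits may be taken along any sequence of horizons tending to infinity.

By iterating (1), the log-odds that agent $k$ assigns to the true hypothesis are distributed as

$$\boldsymbol S_k(x)=\sum_{\ell=1}^N\sum_{n=n_0}^{n_0+i-1}x_\ell\,h_{\ell k}(n)\,\boldsymbol z_{\ell,n},\tag{6}$$

where the $\boldsymbol z_{\ell,n}$ are independent copies of $\boldsymbol z_\ell$ and $n_0=1$. If the agents are scored on the transmitted beliefs $\boldsymbol\psi_{k,i}$ instead, then (6) holds with $n_0=0$. This section covers both cases.

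With $\phi(s)=\log(1+e^{-s})$, the conditional risk and error probability are

$$R_{k,\theta}(x)=\mathbb E_\theta\,\phi(\boldsymbol S_k(x)),\qquad p_{k,\theta}(x)=\mathbb P_\theta[\boldsymbol S_k(x)\le0].$$

Their averages over $\theta$ are $R_k$ and $p_k$. The risks are convex and continuously differentiable in $x$.

The position of agent $k$ in the network enters through the convergent series

$$\beta_{k,\theta}\triangleq\sum_{\ell}\sum_{n\ge n_0}\Big[\Lambda_{\ell,\theta}\big(t_\theta^\star h_{\ell k}(n)\big)-\Lambda_{\ell,\theta}(t_\theta^\star)\Big].\tag{7}$$

For symmetric models we drop $\theta$ and define

$$b_{\ell k}\triangleq\sum_{n\ge n_0}\frac{h_{\ell k}(n)}2\,\Lambda_\ell'\Big(\frac{h_{\ell k}(n)}2\Big),\qquad\alpha_k\triangleq\frac{\Lambda_k''(1/2)}{\sum_\ell\Lambda_\ell''(1/2)},$$

together with the *echo index*

$$\delta\triangleq\sum_{k,\ell}\alpha_k\,(b_{\ell\ell}-b_{\ell k}).\tag{8}$$

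The number $b_{\ell k}$ is the marginal cost to agent $k$ of the recent samples of agent $\ell$, which have not yet spread evenly over the network. Thus $\delta$ measures how much more the agents suffer from their own recent samples than an average listener does.

### A. Preliminary Estimates

For $u\in[0,\infty)^N$ and $r\in[1,\infty]$, let

$$E_\theta(u,r)\triangleq\max_{0\le t\le r,\ t<\infty}\ -\sum_\ell\Lambda_{\ell,\theta}(tu_\ell).$$

**Lemma 1 (Exponents).** *Let $x=ru$, where $1\le r\to\bar r\in[1,\infty]$ and $u\to\bar u\in[0,\infty)^N$, with $\bar r<\infty$ if $\bar u=0$. Then*

$$\frac1i\log\frac{R_{k,\theta}(x)}r\to-E_\theta(\bar u,\bar r).$$

*If $\bar u\ne0$, then also $i^{-1}\log p_{k,\theta}(x)\to-E_\theta(\bar u,\infty)$.*

*Proof:* Put $\boldsymbol S=\boldsymbol S_k(u)$ and $F(t)=\sum_\ell\Lambda_{\ell,\theta}(t\bar u_\ell)$. If $t_i\to t$, then $i^{-1}\log\mathbb E e^{-t_i\boldsymbol S}\to F(t)$, because $h_{\ell k}(n)\to1$. Under the law tilted by $e^{-t_i\boldsymbol S}$, Chebyshev's inequality gives $\boldsymbol S/i\to-F'(t)$ in probability.

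The upper bounds follow from Chernoff's inequality and from $\phi(rs)/r\le e^{-ts}/t$, which holds for $0<t\le r$.

We turn to the lower bounds. If $\bar u=0$, Jensen's inequality gives $R_{k,\theta}\ge\phi(r\,\mathbb E\boldsymbol S)=e^{-o(i)}$. Otherwise, let $\hat t>0$ minimize $F$. Tilting with $t>\hat t$ gives

$$\liminf\ i^{-1}\log\mathbb P[\boldsymbol S\le-1]\ge F(t)-tF'(t),$$

and the right-hand side tends to $F(\hat t)$ as $t\downarrow\hat t$. This settles the error probability. Since $\phi(rs)/r\ge1$ for $s\le-1$, it also settles the risk when $\hat t\le\bar r$. When $\hat t>\bar r$, use $\phi(rs)\ge e^{-rs}/2$ for $s\ge0$ and tilt with $t_i=r$. The tilted probability of $\{\boldsymbol S\ge0\}$ tends to one, since $F'(\bar r)<0$. ■

In particular, the designer's choice $x=\mathbb 1$ has risk exponent $\mathscr E^\star$. So does $x=c\mathbb 1$ for every $c\ge\max_\theta t^\star_\theta$, which means that exponents alone cannot determine the constant.

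For the finer estimate, fix $\theta$ and omit it from the notation. Define

$$M_k(x)\triangleq\mathbb Ee^{-\boldsymbol S_k(x)},\qquad G_\ell(t)\triangleq t\Lambda_\ell'(t),\qquad f(t)\triangleq\pi t\cot\pi t .$$

The function $f$ decreases strictly from $1$ to $-\infty$ on $(0,1)$. In the next lemma and its proof, $R_k$ stands for $R_{k,\theta}$, and $d_{\ell k}\triangleq x_\ell\,\partial\log R_k/\partial x_\ell$.

**Lemma 2 (Marginal Incentives).** *Suppose that $x/\|x\|\to\mathbb 1$ and that $\|x\|$ has a limit in $[t^\star,\infty]$. Let $\tau$ minimize $t\mapsto\sum_\ell\Lambda_\ell(tx_\ell)$.*

*(a) We have $R_k/R_\ell\to e^{\beta_k-\beta_\ell}$ and $d_{kk}/i\to G_k(t^\star)$.*

*(b) If $(1-\tau)\sqrt i$ is bounded above, then $d_{11},\dots,d_{NN}$ are not all zero for large $i$.*

*(c) If $(1-\tau)\sqrt i\to\infty$ and the model is symmetric, then, with $J\triangleq(t^\star)^2\sum_\ell\Lambda''_\ell(t^\star)$,*

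$$R_k=(1+o(1))\,\frac{\pi}{\sin\pi\tau}\,\frac{M_k(\tau x)}{\sqrt{2\pi iJ}},\tag{9}$$

$$d_{kk}=i\,G_k(\tau x_k)+O(1+|f(\tau)|),\tag{10}$$

$$\sum_kd_{kk}=f(\tau)+\delta+o(1+|f(\tau)|).\tag{11}$$

*Proof:* The hypotheses give $\tau x\to t^\star\mathbb 1$ and $\lim\tau\le1$. By passing to subsequences, it suffices to treat two cases.

- *Case I:* $(1-\tau)\sqrt i\to\infty$. We set $\sigma=\tau$.
- *Case II:* $(1-\tau)\sqrt i$ is bounded above, so that $\tau\to1$. We set $\sigma=1-1/i$.

In both cases $y\triangleq\sigma x\to t^\star\mathbb 1$. Below, $C$ denotes positive constants independent of $i$, and $\zeta=1+\jmath\omega$ with $\jmath=\sqrt{-1}$.

*Step 1: Integral representation.* For $0<\operatorname{Re}t<1$,

$$\int_{\mathbb R}\phi(s)e^{ts}ds=\frac{\pi}{t\sin\pi t}\triangleq w(t).$$

Fourier inversion and Fubini's theorem yield

$$R_k=\frac{\sigma}{2\pi}\int_{\mathbb R}w(\sigma\zeta)\,M_k(\zeta y)\,d\omega.\tag{12}$$

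From $|\sin\pi\sigma\zeta|^2=\sin^2\pi\sigma+\sinh^2\pi\sigma\omega$ we obtain

$$|w(\sigma\zeta)|\le\min\Big\{\frac{w(\sigma)}{1+\omega^2},\ \frac1{\sigma^2|\omega|}\Big\}.\tag{13}$$

Each $\Lambda_\ell$ is analytic near any compact real interval. Hence, for a small fixed $\varepsilon$ and $|\omega|\le\varepsilon$,

$$\log M_k(\zeta y)=i\sum_\ell\Lambda_\ell(\zeta y_\ell)+\tilde\beta_k(\zeta y),\tag{14}$$

where $\tilde\beta_k(y)=\sum_{\ell,n}[\Lambda_\ell(y_\ell h_{\ell k}(n))-\Lambda_\ell(y_\ell)]$, with $n$ ranging as in (6). As $i\to\infty$, these sums and their derivatives converge uniformly on a complex neighborhood of $t^\star\mathbb 1$. In particular, $\tilde\beta_k(y)\to\beta_k$.

We claim that

$$|M_k(\zeta y)|\le C\,M_k(y)\exp\{-i\min(\omega^2,\varepsilon^2)/C\}.\tag{15}$$

For $|\omega|\le\varepsilon$, this follows by Taylor expansion of (14). For $|\omega|>\varepsilon$, observe that the laws of $\boldsymbol z_\ell$ tilted by $e^{-t\boldsymbol z_\ell}$, with $t$ near $t^\star$, all dominate one nonzero absolutely continuous measure. By the Riemann–Lebesgue lemma, their characteristic functions at $t\omega$ have modulus uniformly below $1$. This applies to all but a bounded number of the factors of $M_k(\zeta y)/M_k(y)$, and the remaining factors have modulus at most $1$.

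*Step 2: Concentration.* On $[-\varepsilon,\varepsilon]$ define the complex measure

$$d\nu_k=\frac{\sigma}{2\pi R_k}w(\sigma\zeta)M_k(\zeta y)\,d\omega,$$

and write $\langle g\rangle_k=\int g\,d\nu_k$. We show that

$$\sigma w(\sigma)M_k(y)\le C\,i\,R_k,\qquad\int|\omega|^m\,|d\nu_k|=O(i^{-m/2}),\quad m=1,2,3.\tag{16}$$

In Case I, $\sum_\ell G_\ell(y_\ell)=0$, so the first sum in (14) has no term linear in $\omega$. Substitute $\omega=s/\sqrt i$. For fixed $s$,

$$\frac{w(\sigma)}{w(\sigma\zeta)}=\zeta\,\big(\cosh\pi\sigma\omega+\jmath\cot\pi\sigma\,\sinh\pi\sigma\omega\big)\to1,$$

because $|f(\sigma)|\le C/(1-\sigma)=o(\sqrt i)$. By (13), (15), and dominated convergence, (9) holds. Moreover, the density of $\nu_k$ in the variable $s$ is bounded by $Ce^{-s^2/C}$ and converges to the centered Gaussian density with variance $1/J$. This proves (16) and also

$$\langle i\omega^2\rangle_k\to1/J.\tag{17}$$

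In Case II, let $\widetilde{\mathbb P}$ be the law tilted by $e^{-\boldsymbol S}$, where $\boldsymbol S=\boldsymbol S_k(x)$. Under this law, $\boldsymbol S$ is a sum of independent terms with uniformly bounded third absolute moments. Its variance is of order $i$, and its mean is

$$-i\sum_\ell G_\ell(x_\ell)+O(1)\ \ge\ -Ci\max(1-\tau,0)-C\ \ge\ -C\sqrt i .$$

The central limit theorem gives, for large $i$,

$$\widetilde{\mathbb P}[\boldsymbol S\ge\sqrt i]\ge1/C.\tag{18}$$

Since $\phi(s)\le e^{-s}$ always, and $\phi(s)\ge e^{-s}/2$ for $s\ge0$, we get $M_k(x)/C\le R_k\le M_k(x)$. Furthermore, $w(\sigma)=O(i)$, and $M_k(y)\le CM_k(x)$ because $y-x=O(1/i)$. Now (16) follows from (15) and the second bound in (13).

In both cases, the range $|\omega|>\varepsilon$ contributes $O(e^{-i/C})R_k$ to (12). Thus $\langle1\rangle_k=1+O(e^{-i/C})$.

*Step 3: Derivatives.* Multiply $x_\ell$ by $1+\eta$, keeping $\sigma$ fixed. Let $g(\eta)$ be the resulting risk and $\tilde g(\eta)$ the resulting integral (12) over $[-\varepsilon,\varepsilon]$, both divided by the original $R_k$. For $|\eta|\le1/i$, the preceding bounds give $g-\tilde g=O(e^{-i/C})$ and $\tilde g''=O(i^3)$.

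Since $g$ is convex, $g'(0)$ lies between its difference quotients at $\eta=\pm i^{-4}$. Therefore $g'(0)=\tilde g'(0)+O(1/i)$. By (14) and (16), this reads

$$d_{\ell k}=\langle i\,G_\ell(\zeta y_\ell)\rangle_k+\tilde b_{\ell k}+o(1),\qquad\tilde b_{\ell k}\triangleq y_\ell\frac{\partial\tilde\beta_k}{\partial y_\ell}(y).\tag{19}$$

The $\tilde b_{\ell k}$ are bounded, and they converge to $b_{\ell k}$ in the symmetric case. Using (16) once more,

$$d_{\ell k}=i\,G_\ell(y_\ell)+O(\sqrt i).\tag{20}$$

*Step 4: Claims (a) and (b).* By (14),

$$d\nu_k=\chi\,(1+O(|\omega|))\,d\nu_\ell,\qquad\chi\triangleq\frac{R_\ell}{R_k}e^{\tilde\beta_k(y)-\tilde\beta_\ell(y)}.\tag{21}$$

Integrating gives $\chi\to1$. Together with (20), this proves (a).

Suppose that, in Case II, all $d_{\ell\ell}$ vanish along a subsequence. Then (19) gives $\langle iG_\ell(\zeta y_\ell)\rangle_\ell=O(1)$, and (20) gives $|iG_\ell(\zeta y_\ell)|\le C(\sqrt i+i|\omega|)$. By (21) and (16), $\langle iG_\ell(\zeta y_\ell)\rangle_k=O(1)$. Hence $d_{\ell k}=O(1)$ for all $\ell$ and $k$. On the other hand,

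$$\sum_\ell d_{\ell k}=\frac{\mathbb E[\boldsymbol S\phi'(\boldsymbol S)]}{R_k}=-\frac{M_k(x)}{R_k}\,\widetilde{\mathbb E}\Big[\frac{\boldsymbol S}{1+e^{-\boldsymbol S}}\Big]\to-\infty,$$

by (18), $M_k(x)\ge R_k$, and $s/(1+e^{-s})\ge-1$. This contradiction proves (b).

*Step 5: Claim (c).* Put $G(\zeta)=\sum_\ell G_\ell(\zeta y_\ell)$, so that $G(1)=0$. The derivative of $\zeta w(\sigma\zeta)$ with respect to $\zeta$ is $-w(\sigma\zeta)f(\sigma\zeta)$. Integrate $\zeta w(\sigma\zeta)\frac{d}{d\zeta}M_k(\zeta y)$ by parts over $|\omega|\le\varepsilon$. The boundary terms, divided by $R_k$, are exponentially small, and we obtain

$$\langle i\,G(\zeta)\rangle_k+\sum_\ell b_{\ell k}=\langle f(\tau\zeta)\rangle_k+o(1)=f(\tau)+o(1+|f(\tau)|).\tag{22}$$

The last equality uses (16), the bound $|f(\tau\zeta)-f(\tau)|\le C|\omega|/(1-\tau)^2$, and $1/(1-\tau)\le C(1+|f(\tau)|)$.

Let $\tilde\alpha_k=y_kG_k'(y_k)/\sum_\ell y_\ell G_\ell'(y_\ell)$, which tends to $\alpha_k$. Taylor's formula gives

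$$G_k(\zeta y_k)=G_k(y_k)+\tilde\alpha_kG(\zeta)+q_k\omega^2+O(|\omega|^3),$$

with bounded coefficients $q_k$. Summing over $k$ shows that $\sum_kq_k=0$. Inserting this expansion into (19), and using (17) and (22), we get

$$d_{kk}=i\,G_k(y_k)+\alpha_k\Big(f(\tau)-\sum_\ell b_{\ell k}\Big)+b_{kk}+\frac{q_k}J+o(1+|f(\tau)|).$$

This proves (10). When we sum over $k$, the terms $iG_k(y_k)$ and $q_k/J$ each add up to zero, which proves (11). ■

### B. Direction of the Equilibria

Let

$$\kappa_k\triangleq\Lambda'_{k,0}(t_0^\star)=-\Lambda'_{k,1}(t_1^\star),\qquad\Delta_k\triangleq\beta_{k,0}-\beta_{k,1}.$$

The $\kappa_k$ sum to zero, and they all vanish exactly when the model is balanced.

**Theorem 1 (Efficiency of Equilibria).** *Let Assumptions 1–3 hold.*

*(a) If the model is balanced, every sequence of equilibria satisfies*

$$x/\|x\|\to\mathbb 1,\qquad\liminf\|x\|\ge\max(t_0^\star,t_1^\star).\tag{23}$$

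*The error probabilities of all agents have exponent $\mathscr E^\star$. So do the risks, provided that $\log\|x\|=o(i)$.*

*(b) Suppose that there are agents $k$ and $m$ with*

$$\kappa_k\kappa_m\ne0,\qquad\Delta_k\ne\Delta_m.\tag{24}$$

*Then there is $\epsilon>0$ such that, for all large $i$, every agent has risk at least $e^{-i(\mathscr E^\star-\epsilon)}$ at every equilibrium. The same holds for the error probabilities if some $t_{\ell,0}$ lies in the closed interval with endpoints $t_0^\star$ and $t_1^\star$, for example if one agent has symmetric likelihoods.*

*(c) If the model is not balanced, then (24) holds for almost every left stochastic matrix with positive entries.*

*Proof:* (a) Put $r=\max(1,\|x\|)$ and $u=x/r$, and pass to a subsequence with limits $\bar r$ and $\bar u$. Apply Lemma 1 to the equilibria and to unilateral deviations, with the same $r$. It follows that $\min_\theta E_\theta(\bar u,\bar r)$ cannot be increased by raising one coordinate of $\bar u$.

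Let $\bar u_k$ be a smallest coordinate. We claim that raising it slightly increases every $E_\theta$ that is below $\mathscr E^\star$. This is clear if $\bar u=0$. Otherwise, the maximizer $t>0$ in the definition of $E_\theta$ satisfies

$$\sum_\ell\bar u_\ell\,\Lambda'_{\ell,\theta}(t\bar u_\ell)\le0.$$

If $t\bar u_k\ge t^\star_\theta$, then by balance all the terms are nonnegative. They must all vanish, which gives $t\bar u=t^\star_\theta\mathbb 1$ and $E_\theta=\mathscr E^\star$. Hence $E_\theta<\mathscr E^\star$ implies $t\bar u_k<t_\theta^\star$, and raising $\bar u_k$ lowers $\Lambda_{k,\theta}(t\bar u_k)$. This proves the claim.

Since each $E_\theta$ is lower semicontinuous in $u$, the claim forces $\min_\theta E_\theta\ge\mathscr E^\star$. Every $\Lambda_{\ell,\theta}$ has its unique minimum at $t_\theta^\star$. Therefore, for each $\theta$, we have $t\bar u=t_\theta^\star\mathbb 1$ for some $t\le\bar r$. This gives (23), and the exponents follow from Lemma 1.

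(b) Suppose that one of the two assertions fails. Since $R_\ell\ge p_\ell\log2$, there are a sequence of equilibria and an agent $\ell$ with $\limsup i^{-1}\log p_\ell\le-\mathscr E^\star$. Pass to a subsequence with $x/\|x\|\to\bar u$ and $\|x\|\to s\in[0,\infty]$. Error probabilities do not depend on the scale of $x$, so Lemma 1 gives $E_\theta(\bar u,\infty)\ge\mathscr E^\star$ for both $\theta$.

Let $t,t'>0$ be the two maximizers. Bounding each $\Lambda_{\ell,\theta}$ by its tangent at $t^\star_\theta$,

$$E_0(\bar u,\infty)\le\mathscr E^\star-t\sum_\ell\kappa_\ell\bar u_\ell,\qquad E_1(\bar u,\infty)\le\mathscr E^\star+t'\sum_\ell\kappa_\ell\bar u_\ell.\tag{25}$$

Both bounds must be equalities, and strict convexity gives $\bar u=\mathbb 1$.

Next we show that $s\ge\max_\theta t_\theta^\star$. Otherwise the risk exponent $\min_\theta E_\theta(s\mathbb 1,1)$ is below $\mathscr E^\star$, which is already a contradiction for the first assertion. For the second assertion we exhibit a profitable deviation.

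- If $s<\min_\theta t^\star_\theta$, the agent in the additional hypothesis has $s<t_{\ell,\theta}$ for both $\theta$. It improves both exponents by raising its parameter slightly.
- If $t^\star_{1-\theta}\le s<t_\theta^\star$, only $E_\theta$ is below $\mathscr E^\star$. Some agent has $\Lambda'_{\ell,\theta}(s)<0$, and it improves $E_\theta$ in the same way.

Lemma 2(a) thus applies under both hypotheses. The condition $\partial R_k/\partial x_k=0$ becomes

$$R_{k,0}\,(t_0^\star\kappa_k+o(1))=R_{k,1}\,(t_1^\star\kappa_k+o(1)).\tag{26}$$

Hence $R_{k,0}/R_{k,1}\to t_1^\star/t_0^\star$, and the same holds for agent $m$. By Lemma 2(a), however, the quotient of these two ratios tends to $e^{\Delta_k-\Delta_m}\ne1$, a contradiction.

(c) Choose $k$ and $m$ with $\kappa_k>0>\kappa_m$. On the convex set of positive left stochastic matrices, $\Delta_k-\Delta_m$ is real analytic. Indeed, $v$ is analytic in $A$, and $A^n-v\mathbb 1^\top=(A-v\mathbb 1^\top)^n$ for $n\ge1$. The series (7) therefore converges uniformly under small complex perturbations that preserve the column sums.

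It remains to show that this function is not identically zero. Consider

$$A=\lambda I+(1-\lambda)\,\mathbb 1\mathbb 1^\top/N.\tag{27}$$

Here $h_{kk}(n)=1+(N-1)\lambda^n$, and $h_{\ell k}(n)=1-\lambda^n$ for $\ell\ne k$. Differentiating (7) and using $\sum_\ell\kappa_\ell=0$,

$$\frac{d}{d\lambda}(\Delta_k-\Delta_m)\Big|_{\lambda=0}=N(\kappa_k-\kappa_m)\ne0.\tag{28}$$

The zero set of a nonzero real analytic function has measure zero. ■

Equation (26) explains the inefficiency. An agent with $\kappa_k\neq0$ can trade one type of error against the other, and does so until its own two conditional risks are in the ratio $t_1^\star/t_0^\star$. Under (24), two such agents cannot both be satisfied near the optimal parameters.

### C. Scale of the Equilibria

**Theorem 2 (Equilibrium Constant).** *Let Assumptions 1–3 hold, and let the model be symmetric.*

*(a) If $\delta>-1$, equilibria exist for all large $i$. Along every sequence of equilibria,*

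$$\gamma_k\to\frac{c^\star}{v_k}\qquad\text{for all }k,$$

*where $c^\star$ is the unique solution in $(1/2,\infty)$ of*

$$\frac{\pi}{2c^\star}\cot\frac{\pi}{2c^\star}=-\delta.\tag{29}$$

*Moreover, the risk of every agent, relative to its risk under $\gamma_\ell=1/v_\ell$ for all $\ell$, satisfies*

$$\frac{R_k(x)}{R_k(\mathbb 1)}\to\frac1{\sin(\pi/(2c^\star))}.\tag{30}$$

*(b) If $\delta<-1$, there is no equilibrium for large $i$. If $\delta=-1$, the parameters diverge along any sequence of equilibria.*

*Proof:* By symmetry, $R_k=R_{k,0}$. Consider any sequence of equilibria. By Theorem 1(a), their coordinates are eventually positive, so that all $d_{kk}$ vanish. Moreover, every subsequence has a further subsequence to which Lemma 2 applies. Part (b) of that lemma forces $(1-\tau)\sqrt i\to\infty$. Then (11) shows that $f(\tau)$ is bounded and that

$$f(\tau)\to-\delta.$$

Since $f<1$ on $(0,1)$, this is impossible for $\delta<-1$. For $\delta=-1$ it forces $\tau\to0$. As $\tau x\to\mathbb 1/2$, claim (b) follows.

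For $\delta>-1$ we obtain $\tau\to1/(2c^\star)$, and hence $x\to c^\star\mathbb 1$. By (10), $G_k(\tau x_k)=O(1/i)$. Since $G_k(1/2)=0$ and $G_k'(1/2)>0$, it follows that $\tau x_k=1/2+O(1/i)$. Then (14) gives $M_k(\tau x)/M_k(\mathbb 1/2)\to1$. Applying (9) to $x$ and to $\mathbb 1$, for which $\tau=1/2$, we obtain (30).

It remains to prove existence. Fix $\bar c>c^\star$ and restrict every $x_k$ to $[0,\bar c]$. A game with compact convex strategy sets and continuous costs, each convex in the player's own variable, has an equilibrium [16]. Thus the restricted game has one for every $i$.

Suppose that infinitely many of these equilibria have a coordinate equal to $\bar c$, and let $\bar u$ be one of their limit points. If the smallest coordinate of $\bar u$ were below $\bar c$, raising it would be feasible. The argument of Theorem 1(a), with $r=1$, would then show that all coordinates of $\bar u$ are equal, a contradiction. Hence $\bar u=\bar c\mathbb 1$, and along the corresponding subsequence (11) gives

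$$\sum_kd_{kk}\to f\big(1/(2\bar c)\big)+\delta>0.$$

This is impossible, because an agent with $d_{kk}>0$ gains by lowering its parameter. For large $i$, therefore, the restricted equilibria satisfy $x_k<\bar c$ for all $k$. By convexity they are equilibria of the unrestricted game. ■

To leading order, the equilibrium log-odds are $c^\star$ times those of the centralized posterior. The agents are thus underconfident for $\delta>0$ and overconfident for $-1<\delta<0$. In either case, (30) shows that all of them would gain by moving together to $c=1$. As $\delta\to\infty$,

$$c^\star=\frac12+\frac{1}{2\delta}+O(\delta^{-2}),\qquad\frac1{\sin(\pi/(2c^\star))}\sim\frac\delta\pi .$$

Note also that $c^\star>1/2\ge\min_kv_k$. For symmetric models, the Bayesian update is therefore never an equilibrium at long horizons, even when $A$ is doubly stochastic.

## IV. Illustrative Examples

Consider Gaussian shift-in-mean data. Let $D_k>0$ be the Kullback-Leibler divergence of agent $k$, and let $D=\sum_kD_k$. Then $\Lambda_k(t)=D_k\,t(t-1)$ and $\alpha_k=D_k/D$, and (8) becomes

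$$\delta=\frac D2\sum_{k,\ell}\alpha_k\alpha_\ell\,(B_{\ell\ell}-B_{\ell k}),\qquad B_{\ell k}\triangleq\sum_{n\ge n_0}\big[h_{\ell k}^2(n)-h_{\ell k}(n)\big].\tag{31}$$

**Proposition 1 (Underconfidence).** *For Gaussian data, $\delta>0$, and hence $1/2<c^\star<1$, in each of the following cases:*

*(a) The agents are scored on $\boldsymbol\psi_{k,i}$, and $A$ is any matrix satisfying Assumption 1.*

*(b) The agents are scored on $\boldsymbol\mu_{k,i}$, and $A\ne v\mathbb 1^\top$ is reversible ($a_{\ell k}v_k=a_{k\ell}v_\ell$) with nonnegative eigenvalues.*

*Proof:* (a) Run the Markov chain with transition matrix $A^\top$ from state $k$, and let $\boldsymbol T$ be its first passage time to $\ell\ne k$. Setting $h_{\ell\ell}(n)=0$ for $n<0$, we have

$$h_{\ell k}(n)=\mathbb E\,h_{\ell\ell}(n-\boldsymbol T).$$

Apply Jensen's inequality to $h\mapsto h^2-h$ and sum over $n\ge0$. This gives $B_{\ell k}\le B_{\ell\ell}$. If $a_{kk}>0$, then $\boldsymbol T$ is not deterministic. When $n$ is its smallest possible value, $h_{\ell\ell}(n-\boldsymbol T)$ takes both values $1/v_\ell$ and $0$, so the inequality is strict.

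(b) The spectral theorem gives $h_{\ell k}(n)=1+H_{\ell k}(n)$, where

$$H_{\ell k}(n)=\sum_{m\ge2}\lambda_m^n\,\varphi_m(\ell)\varphi_m(k)$$

and the eigenvectors $\varphi_m$ are real and nonconstant. Both $H(n)$ and its entrywise square are positive semidefinite, and $h^2-h=H+H^2$ entrywise. Keeping only the term $H(1)$,

$$B_{kk}+B_{\ell\ell}-2B_{\ell k}\ge\sum_{m\ge2}\lambda_m\big(\varphi_m(k)-\varphi_m(\ell)\big)^2.$$

Some $\lambda_m$ with $m\ge2$ is positive, so symmetrizing (31) gives $\delta>0$. ■

For the matrix (27), with equal divergences and $n_0=1$, formula (31) yields

$$\delta=\frac{D(N-1)}2\Big[\frac{\lambda}{1-\lambda}+\frac{(N-2)\lambda^2}{1-\lambda^2}\Big].\tag{32}$$

Table I evaluates (29), (30), and (32) for $\lambda=1/2$ and $D_k=0.1$. Ten agents already hold nearly the square root of the posterior, and the price of anarchy grows like $N^3$.

| $N$ | $\delta$ | $c^\star$ | Risk ratio (30) |
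|---|---|---|---|
| 2 | 0.1 | 0.96 | 1.002 |
| 5 | 2 | 0.69 | 1.33 |
| 10 | 16.5 | 0.53 | 5.66 |
| 20 | 133 | 0.504 | 42.7 |

TABLE I. Limiting equilibria for the matrix (27).

The other regimes of Theorem 2 also occur. For two agents with self-weight $1/4$, we have $\lambda=-1/2$ and $\delta=-D/6$. These agents are overconfident when $D<6$. When $D>6$, they have no equilibrium at long horizons.

### A. Other Scores

One could let the agents minimize their error probabilities instead of (3). Nothing then anchors the scale of the parameters.

**Proposition 2 (Error-Probability Game).** *For Gaussian data with $\delta\ne0$, the game with costs $p_k$ has no equilibrium for large $i$.*

*Proof:* Let $U_{\ell k}$ and $V_{\ell k}$ be the sums of $h_{\ell k}(n)$ and $h^2_{\ell k}(n)$ over the range in (6). Then

$$\rho_{\ell k}\triangleq V_{\ell k}/U_{\ell k}=1+B_{\ell k}/i+O(i^{-2}).$$

Agent $k$ maximizes $(\sum_\ell x_\ell D_\ell U_{\ell k})^2/\sum_\ell x_\ell^2D_\ell V_{\ell k}$, and $x_k=0$ is not optimal for large $i$. At an equilibrium, therefore,

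$$x_k\rho_{kk}=\frac{\sum_\ell(x_\ell D_\ell U_{\ell k})\,x_\ell\rho_{\ell k}}{\sum_\ell x_\ell D_\ell U_{\ell k}}.$$

Normalize $\|x\|=1$. The right-hand side is independent of $k$ up to $O(1/i)$, so $x=\mathbb 1+O(1/i)$. It is then an average of numbers $1+O(1/i)$ with weights $\alpha_\ell+O(1/i)$, whence

$$x_k+\frac{B_{kk}}i=\sum_\ell\alpha_\ell\Big(x_\ell+\frac{B_{\ell k}}i\Big)+O(i^{-2}).$$

Multiplying by $\alpha_k$ and summing gives $\delta=O(1/i)$, which fails for large $i$. ■

For symmetric models, a different score removes the distortion. Charge each agent the square root of the odds that it assigns against the truth. Its expected cost is $M_k(x/2)$, which factors over the agents. Agent $k$ thus has a dominant strategy, namely, the minimizer of $i^{-1}\sum_n\Lambda_k(x_kh_{kk}(n)/2)$. These convex functions converge to $\Lambda_k(x_k/2)$, so the dominant strategy converges to $\gamma_k=1/v_k$.

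### B. An Unbalanced Pair

We finally show that the inefficient equilibria of Theorem 1(b) do occur. Take any unbalanced model with two agents, $n_0=1$, and the matrix (27) with small $\lambda>0$. By (28), $\Delta_1-\Delta_2=4\kappa_1\lambda+O(\lambda^2)$. Hence $\kappa_1(\Delta_1-\Delta_2)>0$, and (24) holds.

The risk $R_2$ is strictly convex and coercive in $x_2$, locally uniformly in $x_1$. Agent 2 therefore has a unique best response $x_2(x_1)$, which is continuous. At $x_1=1$, its risk is at most $R_2(\mathbb 1)$, so the argument around (25) gives $x_2(1)\to1$. Applying (26) to agent 2 and then using Lemma 2(a), we find at this point

$$\frac{\partial R_1}{\partial x_1}=\frac{i\,R_{1,1}}2\Big[t_1^\star\kappa_1\big(e^{\Delta_1-\Delta_2}-1\big)+o(1)\Big]>0$$

for large $i$. Along the curve $(x_1,x_2(x_1))$, this derivative is either nonnegative at $x_1=0$ or zero at some $x_1\in(0,1)$. By convexity, either case gives an equilibrium. If one of the two agents is Gaussian, Theorem 1(b) shows that its error exponent is strictly below the centralized one.

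## V. Conclusion

Non-Bayesian local updates can arise without a designer. When the agents share a Chernoff parameter, their equilibria compensate for their centralities. For symmetric likelihoods, self-interest also fixes the constant that the error exponent leaves free, through the cotangent equation (29). The resulting beliefs are generally miscalibrated, although every agent optimizes a proper score. When the Chernoff parameters differ, self-interest can cost part of the exponent itself.

The analysis is confined to two hypotheses, independent agents, and pure strategies. Existence of equilibria was established for symmetric models and for the unbalanced pairs of Sec. IV-B. Existence for general asymmetric models, and the extensions to multiple hypotheses and dependent data, remain open.
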